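# A Short Proof of the Benefit of Cutout and CutMix for Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutout and CutMix augment images by erasing or exchanging patches. Oh and Yun (2024) explained their benefit through a three-way separation for two-layer networks: vanilla training learns only common features, Cutout also learns rare ones, and CutMix learns them all. We give a short, self-contained proof of all three results under the original assumptions. Vanilla training and Cutout are covered by one argument, which charges the gradient received by a feature to the noise patches that accompany it. For CutMix, two moment equations of a logistic regression locate the minimizer, and monotonicity of the sigmoid shows that every near-stationary point is close to it.

## 1 Introduction

Data augmentation affects which features a neural network learns. Two widely used methods act on whole regions of an image. Cutout (DeVries and Taylor, 2017) erases a region. CutMix (Yun et al., 2019) fills it from a second image and mixes the labels in proportion to area.

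Oh and Yun (2024) determined the test accuracy of both methods, and of vanilla training, on data whose features have three levels of rarity. Their conclusions are easy to state, but the proof takes 28 lemmas. It includes two separate multi-phase analyses of gradient descent and a long case analysis for a nonlinear system of equations. We therefore ask: *how much of this work does the separation require?*

### 1.1 Our Contributions

We prove the three theorems with seven short lemmas. The only outside tools are textbook tail bounds, Gershgorin's theorem and the descent lemma.

- We treat vanilla training (ERM) and Cutout together (Theorems 3.1 and 3.2). One inequality, valid at every iteration, shows that infrequent features are never learned. It replaces the projection operators, reference networks and telescoping loss bounds of the original proof.
- We locate the CutMix minimizer by coercivity and two moment equations, without case analysis. A direct stability estimate then replaces the Hessian and local strong convexity arguments (Theorem 3.3).
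- We handle feature and noise patches in one notation. A single row-sum bound supplies all the near-orthogonality needed for the three methods.

### 1.2 Related Works

**Feature Learning Theory.** Expanding the weights along feature and noise vectors is the signal-noise decomposition of Cao et al. (2022). Kou et al. (2023a) showed that signal and noise coefficients keep a time-invariant ratio in a model with one signal. Our Lemma B.3 is a one-sided version of that idea for rare features and masked inputs. The recursion that gives logarithmic growth in Lemma B.1 appears in Kou et al. (2023b).

**Theoretical Analysis of Data Augmentation.** Shen et al. (2022) and Zou et al. (2023) study the learning of rare features under geometric augmentation and Mixup, respectively. Li et al. (2025) analyze feature removal and mixing in a different, multi-view model.

The closest work is Oh and Yun (2024), and we know of no other proof of their theorems. The model and the results are theirs. We also keep several of their ideas:

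- the combination of coefficients that approximates a patch's output;
- the early-time argument for learning frequent features;
- the observation that feature noise decides the prediction on unlearned features;
- for CutMix, the convex reparameterization, the search for a minimizer that is constant on each class, the use of a feature occurring at every position, and the use of the descent lemma.

None of their lemmas is assumed.

## 2 Problem Setting

We recall the model of Oh and Yun (2024).

### 2.1 Data Distribution

**Definition 2.1.** Fix orthonormal *features* $v_{s,k}\in\mathbb R^d$, for $s\in\{\pm1\}$ and $k\in[K]$, and probabilities $\rho_1\ge\dots\ge\rho_K$ summing to one. Split $[K]$ into three nonempty consecutive blocks $\mathcal K_C,\mathcal K_R,\mathcal K_E$, called *common*, *rare* and *extremely rare*. Let $\Lambda=I-\sum_{s,k}v_{s,k}v_{s,k}^\top$, $0<\alpha<1$ and $\sigma_{\rm b}<\sigma_{\rm d}$.

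A sample $(X,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$. The input $X=(x^{(1)},\dots,x^{(P)})$ lists the following patches in uniformly random order:

- one *feature patch* $v_{y,k}$, with $k$ drawn according to $(\rho_k)$;
- one *dominant noise patch* $\alpha v_{s,1}+\xi$, with $s$ a uniform sign and $\xi\sim N(0,\sigma_{\rm d}^2\Lambda)$;
- $P-2$ *background noise patches*, each distributed as $N(0,\sigma_{\rm b}^2\Lambda)$.

The variables $y,k,s$, the Gaussian vectors and the order are independent.

### 2.2 Neural Network Architecture

**Definition 2.2.** For $W=(w_1,w_{-1})$, let
$$f_W(X)=\sum_{p=1}^P\psi(x^{(p)}),\qquad \psi(x)=\phi(\langle w_1,x\rangle)-\phi(\langle w_{-1},x\rangle),$$
where, for $0<\beta\le1$ and $r>0$,
$$\phi(z)=\begin{cases}\beta z,&z\le0,\\ \beta z+\frac{1-\beta}{2r}z^2,&0\le z\le r,\\ z-\frac{(1-\beta)r}{2},&z\ge r.\end{cases}$$

### 2.3 Training Methods

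Draw $n$ independent samples $(X_i,y_i)$ from $\mathcal D$, and independent initial weights $w^{(0)}_{\pm1}\sim N(0,\sigma_0^2I)$. Each method iterates $W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L(W^{(t)})$ on its own objective, built from $\ell(z)=\log(1+e^{-z})$.

**Vanilla Training and Cutout Training.** Let $X_{i,\mathcal C}$ be $X_i$ with the patches at positions in $\mathcal C$ set to zero. With $i$ uniform in $[n]$ and $\mathcal C$ a uniform $C$-element subset of $[P]$, the objective is
$$\mathcal L(W)=\mathbb E\,\ell\big(y_if_W(X_{i,\mathcal C})\big).$$
ERM is the case $C=0$, and Cutout is the case $1\le C<P/2$.

**CutMix Training.** Let $X_{i,j,\mathcal S}$ agree with $X_i$ at positions in $\mathcal S$ and with $X_j$ elsewhere. Draw $i,j$ independently and uniformly from $[n]$. Independently, draw a size uniformly from $\{0,\dots,P\}$ and a uniform set $\mathcal S\subset[P]$ of that size. The objective is
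$$\mathcal L_{\rm CutMix}(W)=\mathbb E\Big[\tfrac{|\mathcal S|}{P}\,\ell\big(y_if_W(X_{i,j,\mathcal S})\big)+\big(1-\tfrac{|\mathcal S|}{P}\big)\,\ell\big(y_jf_W(X_{i,j,\mathcal S})\big)\Big].$$

### 2.4 Assumptions on the Choice of Problem Parameters

All parameters depend on $d$, which is large. We write $a\ll b$ if $(a/b)(\log d)^c\to0$ for every constant $c$. *With high probability* means with probability $1-d^{-\omega(1)}$, which Oh and Yun write as $1-o(1/\mathrm{poly}(d))$. Put $N_{\rm d}=\sigma_{\rm d}^2d$ and $N_{\rm b}=\sigma_{\rm b}^2d$. We assume:

- **(A1)** $P=\Theta(1)$ and $P\ge8$.
- **(A2)** $n\ll\alpha\beta\sqrt{N_{\rm b}}/\sigma_{\rm d}$.
- **(A3)** $\rho_kn=\omega(\sqrt n\log d)$ for all $k$.
- **(A4)** $\rho_k=\Theta(1)$ on $\mathcal K_C$, and $N_{\rm d}=o(\beta n)$.
- **(A5)** $\rho_k=\Theta(\rho_R)$ on $\mathcal K_R$, where $\rho_Rn\ll\alpha^2N_{\rm d}$ and $N_{\rm b}=o(\beta\rho_Rn)$.
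- **(A6)** $\rho_k=\Theta(\rho_E)$ on $\mathcal K_E$, where $\rho_En\ll\alpha^2N_{\rm b}$.
- **(A7)** $\alpha\ll\beta N_{\rm d}/n$.
- **(A8)** $\sigma_0N_{\rm d}\ll\alpha$, $r\ll\alpha$ and $\eta\ll r/N_{\rm d}$.

**Remark 2.3.** This list is Assumption B.1 of Oh and Yun (2024), under which their theorems are proved. Their main text states the condition on $\sigma_0$ without the factor $N_{\rm d}$, and their sample parameters satisfy the list once $\sigma_0$ is lowered to $d^{-1/2}$. Our proof needs only $\sigma_0\sqrt{N_{\rm d}}\ll\alpha$.

## 3 Main Results

The following are Theorems 3.1–3.3 of Oh and Yun (2024). As there, the horizon $T^*$ is such that $\eta T^*$ is a sufficiently large polynomial in $d$. Concretely, fix any constant $q\ge2$ and suppose $2d^{2q}\le\eta T^*\le d^{O(1)}$. Write
$$\mathrm{Acc}(W)=\mathbb P_{(X,y)\sim\mathcal D}[yf_W(X)>0].$$
Each theorem holds with high probability over the training set and the initialization.

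**Theorem 3.1 (ERM).** *There is $T_{\rm ERM}\le T^*$ such that, at every $T\in[T_{\rm ERM},T^*]$:*

- *(Training data)* $y_if_{W^{(T)}}(X_i)>0$ *for all* $i$.
- *(Test data)* $\mathrm{Acc}(W^{(T)})=1-\frac12\sum_{k\in\mathcal K_R\cup\mathcal K_E}\rho_k\pm d^{-\omega(1)}$.

Cutout removes the rare features from the error.

**Theorem 3.2 (Cutout).** *There is $T_{\rm Cutout}\le T^*$ such that, at every $T\in[T_{\rm Cutout},T^*]$:*

- *(Augmented data)* $y_if_{W^{(T)}}(X_{i,\mathcal C})>0$ *for all* $i$ *and all* $\mathcal C$ *of size* $C$.
- *(Training data)* $y_if_{W^{(T)}}(X_i)>0$ *for all* $i$.
- *(Test data)* $\mathrm{Acc}(W^{(T)})=1-\frac12\sum_{k\in\mathcal K_E}\rho_k\pm d^{-\omega(1)}$.

CutMix removes the extremely rare features as well.

**Theorem 3.3 (CutMix).** *At some iteration $T=T_{\rm CutMix}\le T^*$:*

- *(Near stationarity)* $\frac12d^{-q}\le\|\nabla\mathcal L_{\rm CutMix}(W^{(T)})\|\le d^{-q}$.
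- *(Training data)* $y_if_{W^{(T)}}(X_i)>0$ *for all* $i$.
- *(Test data)* $\mathrm{Acc}(W^{(T)})=1-d^{-\omega(1)}$.

Appendix A collects the shared estimates. Appendix B proves the first two theorems, and Appendix C proves the third.

## 4 Overview of Analysis

Call each distinct vector that occurs as a training patch an *atom*, and let $\mathcal A$ be the set of atoms, so $|\mathcal A|\le nP$. Almost surely, a noise atom belongs to exactly one sample. The feature $v_{s,k}$ is shared by a set $\mathcal V_{s,k}\subset[n]$ of samples. In both cases, the samples containing an atom $x$ have a common label $y_x$.

### 4.1 Vanilla Training and Cutout Training

Each atom has a nondecreasing *score* $b_x\approx y_x\psi(x)$. Up to a factor in $[\beta,2]$, its increment is $\eta\|x\|^2$ times the total gradient weight of the inputs containing $x$. A large score makes that weight exponentially small, so all scores stay $O(\log d)$.

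The two methods differ in one number $N$, the scale of the largest squared noise norm that masking cannot remove. It is $N_{\rm d}$ for ERM and $N_{\rm b}$ for Cutout.

- Noise of squared norm $N$ needs about $n/(\eta N)$ steps to gain a constant score. A feature with $\beta\rho_kn/N\to\infty$ is learned before then.
- Whenever a feature receives gradient, a noise atom of squared norm at least $N/2$ receives it too. Noise scores are $O(\log d)$, so the feature's score is always $O(\rho_kn\log d/(\beta N))$.

**Remark 4.1.** The second bound holds throughout training. We therefore do not need to show that a feature is small when the data are first fitted and then control its later growth, as is done in Sections C.2.3–C.2.4 and D.2.3–D.2.4 of Oh and Yun (2024).

### 4.2 CutMix Training

The CutMix loss is convex in the outputs $(\psi(x))_{x\in\mathcal A}$. Suppose these are constant on each class. Then the network output on a mixed input is an affine function $F(\lambda)$ of its soft label $\lambda$, and minimizing the loss is a logistic regression of $\lambda$ on itself. The two first-order conditions force $F(0)\le-\frac12$ and $F(1)\ge\frac12$. By averaging, the same conditions make the full gradient vanish. Thus every atom, however rare, has an output of the correct sign and of constant size.

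**Remark 4.2.** Oh and Yun (2024, Lemma F.4) solve the first-order conditions by nested applications of the intermediate value theorem and a case analysis. Here a solution exists because a coercive function attains its minimum.

## 5 Conclusion

The separation between ERM, Cutout and CutMix rests on two facts. With hard labels, a feature competes with the strongest noise that augmentation cannot remove. With mixed labels, the loss has a finite minimizer at which all patches of a class contribute equally.

**Limitation and Future Work.** We keep the original two-neuron network and nearly orthogonal noise. Both arguments use $\phi'\ge\beta>0$, so ReLU networks would require additional control of which neurons are active.

## A Proof Preliminaries

Asymptotic bounds are uniform over atoms, samples and iterations $t\le T^*$. Constants may depend on $P$ and on the degree of the polynomial $\eta T^*$. Let $g(z)=1/(1+e^{-z})$, so that $-\ell'(z)=g(-z)\le e^{-z}$.

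### A.1 Properties of the Parameters and the Activation

We will use
$$1\ll N_{\rm b}<N_{\rm d}=o(n),\qquad \alpha\ll\beta,\qquad \sigma_{\rm d}\sqrt n\le n/\sqrt d\ll\alpha\beta.\tag{1}$$
The first chain follows from (A3), (A6) and (A4). Given that chain, the second follows from (A7) and the third from (A2). Also, (A3) gives $K\le\sqrt n$ and $n=\omega(\log^2d)$, and (A8) gives $\eta=o(1)$ and $\sigma_0\sqrt{N_{\rm d}}\ll\alpha$.

The derivative $\phi'$ is $r^{-1}$-Lipschitz, and
$$\beta\le\phi'\le1,\qquad 0\le\max(z,\beta z)-\phi(z)\le r/2.\tag{2}$$
The mean value theorem and the positive homogeneity of $\max(z,\beta z)$ then give, for all $x\in\mathbb R^d$,
$$\beta|\langle w_1-w_{-1},x\rangle|\le|\psi(x)|\le|\langle w_1-w_{-1},x\rangle|,\qquad|\psi(\alpha x)-\alpha\psi(x)|\le r.\tag{3}$$

### A.2 Quantities at the Beginning

We use three standard tail bounds (see Vershynin, 2018).

- A binomial variable with $n$ trials deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/n}$.
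- A $\chi^2_m$ variable leaves $[2m/3,3m/2]$ with probability $e^{-\Omega(m)}$.
- If $\xi$ is a centered Gaussian vector with covariance $\preceq\sigma^2I$, independent of $w$, then $|\langle w,\xi\rangle|\le\sigma\|w\|\log d$ except with probability at most $2e^{-(\log d)^2/2}$.

**Lemma A.1.** *With high probability, the following hold for all $s$, $k$ and $x\in\mathcal A$.*

*(a) $\rho_kn/4\le|\mathcal V_{s,k}|\le\rho_kn$. Each position $p\in[P]$ holds $v_{1,1}$ in some training sample.*

*(b) Dominant atoms have $\|x\|^2\in[N_{\rm d}/2,2N_{\rm d}]$, and background atoms have $\|x\|^2\in[N_{\rm b}/2,2N_{\rm b}]$. In particular, every atom has $1\le\|x\|^2\le2N_{\rm d}$.*

*(c) $\|w_s^{(0)}\|\le2\sigma_0\sqrt d$ and $|\langle w_s^{(0)},x\rangle|\ll\alpha$.*

*(d) The quantity $\delta_x:=\sum_{x'\in\mathcal A\setminus\{x\}}|\langle x,x'\rangle|/\|x'\|^2$ satisfies $\delta_x\ll\beta$. It is zero if $x=v_{s,k}$ with $k\ne1$.*

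*Proof.* Every union bound below is over polynomially many events.

Since $|\mathcal V_{s,k}|$ is binomial with mean $\rho_kn/2$, its bounds fail with probability at most $2e^{-\rho_k^2n/8}$. A given position never holds $v_{1,1}$ with probability $(1-\rho_1/(2P))^n$. Both probabilities are $d^{-\omega(1)}$, by (A3) and (A4). This proves (a).

The $\chi^2$ bound, with $d-2K$ and $d$ degrees of freedom, gives (b) and the first part of (c). The Gaussian bound gives $|\langle w_s^{(0)},x\rangle|\le\sigma_0\sqrt{2N_{\rm d}}\log d\ll\alpha$.

For (d), split each atom into its part in the span of the features and its orthogonal Gaussian part. For $x\neq x'$, the Gaussian parts have inner product at most $\sigma_{\rm d}\|x'\|\log d$ in absolute value. The feature parts have inner product in $[0,\alpha]$. It vanishes unless one atom is dominant and the other is dominant or equals $v_{\pm1,1}$. For a fixed $x$, this leaves at most $n$ dominant atoms $x'$ and one feature $x'$. Hence
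$$\delta_x\le\frac{nP\sigma_{\rm d}\log d}{\sqrt{N_{\rm b}/2}}+\frac{2n\alpha}{N_{\rm d}}+\alpha\ll\beta$$
by (A2), (A7) and (1). A feature with $k\ne1$ is orthogonal to every other atom. ∎

From now on, fix a training set and an initialization satisfying Lemma A.1. By (a), every feature is an atom.

Let $\Gamma$ be the Gram matrix of the atoms and $\Gamma_0$ its diagonal part. The matrix $\Gamma\Gamma_0^{-1}$ has unit diagonal and off-diagonal absolute row sums $\delta_x\le\frac12$. By Gershgorin's theorem, its eigenvalues lie within $\frac12$ of $1$. It is similar to the symmetric matrix $\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}$, so
$$\Gamma\succeq\tfrac12\Gamma_0\succeq\tfrac12I.\tag{4}$$

### A.3 Noise in Test Data

**Lemma A.2.** *For any of the three methods, let $w^{(t)}$ be one of $w_1^{(t)}$, $w_{-1}^{(t)}$ and $w_1^{(t)}-w_{-1}^{(t)}$. Suppose $|\langle w^{(t)},x\rangle|=O(\beta^{-1}\log d)$ for all atoms $x$. Then, with high probability over a test sample, each of its Gaussian vectors $\xi$ satisfies $|\langle w^{(t)},\xi\rangle|=o(\alpha)$.*

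*Proof.* Let $A$ be the matrix whose columns are the atoms. All gradients are combinations of atoms, so $w^{(t)}-w^{(0)}=Ac$ for some $c$. By (4), the hypothesis and Lemma A.1(c),
$$\|Ac\|^2=c^\top\Gamma c\le2\|\Gamma c\|^2=2\sum_{x\in\mathcal A}\langle w^{(t)}-w^{(0)},x\rangle^2=O(n\beta^{-2}\log^2d).$$
By (1), it follows that
$$\sigma_{\rm d}\|w^{(t)}\|=O\big(\sigma_0\sqrt{N_{\rm d}}+\sigma_{\rm d}\sqrt n\,\beta^{-1}\log d\big)\ll\alpha.$$
The Gaussian tail bound finishes the proof. ∎

## B Proof for ERM and Cutout

Define $N$ and the set $\mathcal K_L$ of features that will be learned by
$$(N,\mathcal K_L)=\begin{cases}(N_{\rm d},\ \mathcal K_C)&\text{for ERM},\\(N_{\rm b},\ \mathcal K_C\cup\mathcal K_R)&\text{for Cutout}.\end{cases}$$
Then $1\in\mathcal K_L$, and (A4)–(A6) give
$$\beta\rho_kn/N\to\infty\quad(k\in\mathcal K_L),\qquad\rho_kn/N\ll\alpha^2\quad(k\notin\mathcal K_L).\tag{5}$$

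For each training sample, the masks of size $C$ have two properties.

- **(M1)** Some mask keeps the feature and keeps no noise atom with $\|x\|^2>2N$.
- **(M2)** Every mask keeps a noise atom with $\|x\|^2\ge N/2$.

For ERM, both follow from Lemma A.1(b). For Cutout, erasing the dominant patch and $C-1$ background patches gives (M1), and $P-C\ge2$ gives (M2). The rest of the proof does not distinguish the two methods.

### B.1 Feature Noise Decomposition

Write $x\in X$ if the atom $x$ is a surviving patch of the masked input $X$. Since $\psi(0)=0$,
$$y_if_W(X_{i,\mathcal C})=\sum_{x\in X_{i,\mathcal C}}y_x\psi(x).$$
Define the gradient weight of an atom by
$$G_x^{(t)}=\mathbb E\Big[g\big(-y_if_{W^{(t)}}(X_{i,\mathcal C})\big)\,\mathbf 1\{x\in X_{i,\mathcal C}\}\Big]\ge0.$$
Summing the gradient steps gives
$$w_s^{(t)}=w_s^{(0)}+s\sum_{x\in\mathcal A}y_x\gamma^{(t)}_{s,x}\frac{x}{\|x\|^2},\qquad\gamma_{s,x}^{(t)}:=\eta\|x\|^2\sum_{\tau<t}G_x^{(\tau)}\phi'(\langle w_s^{(\tau)},x\rangle)\ge0.\tag{6}$$

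The *score* of an atom is $b_x^{(t)}=\gamma^{(t)}_{y_x,x}+\beta\gamma^{(t)}_{-y_x,x}$. The score of an input is $b^{(t)}(X)=\sum_{x\in X}b_x^{(t)}$. Scores start at zero and never decrease, because (2) gives
$$\beta\eta\|x\|^2G_x^{(t)}\le b_x^{(t+1)}-b_x^{(t)}\le2\eta\|x\|^2G_x^{(t)}.\tag{7}$$

Put $B=\log(1+12\eta T^*)=O(\log d)$, and let $\psi^{(t)}$ denote $\psi$ at $W^{(t)}$.

**Lemma B.1.** *For all $t\le T^*$ and all atoms $x$:*

*(a) $b_x^{(t)}\le B$ and $|\langle w^{(t)}_{\pm1},x\rangle|=O(\beta^{-1}\log d)$.*

*(b) $y_x\psi^{(t)}(x)=b_x^{(t)}+o(1)$. The error is $o(\alpha)$ if $x=v_{s,k}$ with $k\ne1$.*

*Proof.* We show by induction that $\exp(b_x^{(t)})\le1+12\eta t$ for every atom, deriving (a) and (b) along the way. The case $t=0$ is clear.

Assume the bound at time $t$. Then $b_x^{(t)}\le B$ and $\gamma_{s,x}^{(t)}\le B/\beta$ for all $s,x$. By (6),
$$\big|\langle w_s^{(t)},x\rangle-sy_x\gamma_{s,x}^{(t)}\big|\le\varepsilon_x:=\max_{s'}|\langle w_{s'}^{(0)},x\rangle|+B\delta_x/\beta.$$
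For $\gamma\ge0$ we have $|\phi(\gamma)-\gamma|\le r/2$ and $\phi(-\gamma)=-\beta\gamma$. Since $\phi$ is 1-Lipschitz,
$$|y_x\psi^{(t)}(x)-b_x^{(t)}|\le2\varepsilon_x+r/2.$$
These error bounds do not depend on $t$. With Lemma A.1(c), (d) and $r\ll\alpha$, they give (a) and (b) at time $t$.

Scores are nonnegative, so by (b) every masked input containing $x$ has margin at least $b_x^{(t)}-1$. Moreover, $\|x\|^2\,\mathbb P[x\in X_{i,\mathcal C}]\le1$: features have unit norm, and for a noise atom the product is at most $2N_{\rm d}/n$. Thus (7) gives
$$b_x^{(t+1)}-b_x^{(t)}\le6\eta\exp(-b_x^{(t)})\le1.$$
Since $e^u\le1+2u$ on $[0,1]$, we obtain $\exp(b_x^{(t+1)})\le\exp(b_x^{(t)})+12\eta$. ∎

### B.2 Fitting the Data and Learning Frequent Features

Let $\kappa=2^{-P}g(-4P-1)$, a positive constant, and let $T_0=\lceil2n/(\kappa\beta\eta)\rceil$. By (1), $n/\beta\le\sqrt d$, so $T_0\le T^*$.

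**Lemma B.2.** *For $t\in[T_0,T^*]$, every masked input and every feature $v_{s,k}$ with $k\in\mathcal K_L$ has score at least $1$.*

*Proof.* Suppose that $m$ pairs $(i,\mathcal C)$ satisfy $x\in X_{i,\mathcal C}$ and $b^{(t)}(X_{i,\mathcal C})\le4P$ at some time $t\le T^*$. By monotonicity of scores and Lemma B.1(b), these inputs had margin at most $4P+1$ at all earlier times. Each pair has probability at least $2^{-P}/n$, so $G_x^{(\tau)}\ge\kappa m/n$ for all $\tau\le t$. From (7) and $\|x\|\ge1$,
$$b_x^{(t)}\ge\kappa\beta\eta t\,m/n.\tag{8}$$

If a masked input had score below $1$ at time $T_0$, then (8) with $m=1$ would give each of its atoms a score of at least $2$. This is a contradiction.

Now let $v=v_{s,k}$ with $k\in\mathcal K_L$. Put $t_0=\lfloor n/(\eta N)\rfloor$, so that $n/(2\eta N)\le t_0\le T_0$, and suppose $b_v^{(t_0)}<1$. A noise atom always has $G_x\le1/n$. If also $\|x\|^2\le2N$, then (7) gives $b_x^{(t_0)}\le4$. By (M1), each sample in $\mathcal V_{s,k}$ therefore has a masked version that contains $v$ and has score at most $4P$ at time $t_0$. Applying (8) with $m=|\mathcal V_{s,k}|$ yields
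$$b_v^{(t_0)}\ge\kappa\beta\rho_kn/(8N).$$
The right side tends to infinity by (5), again a contradiction. Both conclusions persist because scores never decrease. ∎

### B.3 Infrequent Features Are Not Learned

**Lemma B.3.** *If $k\notin\mathcal K_L$, then $\psi^{(t)}(v_{s,k})=o(\alpha)$ for both signs $s$ and all $t\le T^*$.*

*Proof.* Let $v=v_{s,k}$. Let $\mathcal B$ be the set of noise atoms with $\|x\|^2\ge N/2$ that belong to samples in $\mathcal V_{s,k}$, so $|\mathcal B|\le P\rho_kn$. By (M2), every masked input containing $v$ contains an atom of $\mathcal B$. Hence, at every iteration,
$$G_v^{(\tau)}\le\sum_{x\in\mathcal B}G_x^{(\tau)}.$$
Sum over $\tau<t$, using the upper bound in (7) for $v$ and the lower bound for each $x$. Together with Lemma B.1(a), (5) and (1), this gives
$$b_v^{(t)}\le\frac4{\beta N}\sum_{x\in\mathcal B}b_x^{(t)}\le\frac{4PB\rho_kn}{\beta N}\ll\frac{\alpha^2}{\beta}\le\alpha.$$
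Since $k\ne1$, Lemma B.1(b) completes the proof. ∎

### B.4 Train and Test Accuracy

We prove Theorems 3.1 and 3.2 with $T_{\rm ERM}=T_{\rm Cutout}=T_0$. Fix $T\in[T_0,T^*]$ and omit it from the notation.

By Lemma B.2, $b(X_i)\ge b(X_{i,\mathcal C})\ge1$. By Lemma B.1(b), every original and every masked training input has margin at least $1-o(1)>0$.

Consider a test sample with feature $v_{y,k}$ and dominant patch $\alpha v_{s,1}+\xi$. By Lemma B.1(a), Lemma A.2 applies to both neurons. So, with high probability, deleting all Gaussian vectors from the sample changes the output by $o(\alpha)$. By (3),
$$f_W(X)=\psi(v_{y,k})+\alpha\psi(v_{s,1})+o(\alpha).$$
Lemmas B.1 and B.2 give $1-o(1)\le s\psi(v_{s,1})\le B+o(1)$.

**Case 1: $k\in\mathcal K_L$.** Here $yf_W(X)\ge1-o(1)-O(\alpha\log d)>0$, so the prediction is correct.

**Case 2: $k\notin\mathcal K_L$.** Lemma B.3 gives $sf_W(X)\ge\alpha-o(\alpha)>0$. The prediction is correct exactly when $s=y$, which has probability $\frac12$ given $k$.

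Therefore $\mathrm{Acc}(W^{(T)})=1-\frac12\sum_{k\notin\mathcal K_L}\rho_k\pm d^{-\omega(1)}$. ∎

## C Proof for CutMix

### C.1 Reparameterization of the Loss

In this appendix, $X=X_{i,j,\mathcal S}$ is the random mixed input, and $\lambda$ is the fraction of its patches that have label $+1$. Let $\pi$ be the fraction of training samples with label $+1$. Summing Lemma A.1(a) over $k$ gives $\pi\in[\frac14,\frac34]$. We have
$$\mathbb E\lambda=\pi,\qquad\mathbb E[\lambda(1-\lambda)]\le\tfrac14\mathbb P[y_i\ne y_j]=\tfrac12\pi(1-\pi).\tag{9}$$

For $z\in\mathbb R^{\mathcal A}$, write $z(X)=\sum_pz_{x^{(p)}}$, and define the convex function
$$h(z)=\mathbb E\big[\lambda\,\ell(z(X))+(1-\lambda)\,\ell(-z(X))\big].$$
Then $\mathcal L_{\rm CutMix}(W)=h(z)$ at $z=(\psi(x))_{x\in\mathcal A}$. For any direction $e\in\mathbb R^{\mathcal A}$,
$$\langle\nabla h(z),e\rangle=\mathbb E\big[(g(z(X))-\lambda)\,e(X)\big].\tag{10}$$

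### C.2 Characterization of a Global Minimum

**Lemma C.1.** *There is a point $z^*$ with $\nabla h(z^*)=0$ such that $z_x^*$ depends only on $y_x$ and $\frac1{2P}\le y_xz_x^*\le O(1)$.*

*Proof.* Restrict $h$ to the plane on which $z_x$ depends only on $y_x$. On this plane $z(X)=F(\lambda)$ for an affine function $F$. Positive atoms have the value $F(1)/P$ and negative atoms have the value $F(0)/P$.

*Existence and size.* Each of the events $\lambda=1/P$ and $\lambda=2/P$ has probability at least $\pi(1-\pi)/(P+1)$. On either event the loss is at least $|F(\lambda)|/P$, because $\ell(-|u|)\ge|u|$. Hence
$$|F(1/P)|+|F(2/P)|=O(h(z)).$$
These two values determine $F$, so the restriction of $h$ is coercive and has a minimizer $z^*$. From now on, $F$ is the affine function of $z^*$. Since $h(z^*)\le h(0)=\log2$, both $|F(0)|$ and $|F(1)|$ are $O(1)$. Differentiating in $F(1)$ and $F(0)$ gives the usual moment equations of logistic regression:
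$$\mathbb E\big[(g(F(\lambda))-\lambda)\lambda\big]=0,\qquad\mathbb E\big[(g(F(\lambda))-\lambda)(1-\lambda)\big]=0.\tag{11}$$

*Stationarity in all directions.* Given $e\in\mathbb R^{\mathcal A}$, let $\bar e_s$ be the average of $e(X_i)$ over the samples with label $s$. Condition on $(y_i,y_j,|\mathcal S|)$, which determines $\lambda$. Then $i$ and $j$ are uniform within their classes, and each position lies in $\mathcal S$ with probability $|\mathcal S|/P$, independently of $i,j$. The conditional mean of $e(X)$ is therefore $\lambda\bar e_1+(1-\lambda)\bar e_{-1}$. By (10) and (11), $\langle\nabla h(z^*),e\rangle=0$.

*Signs.* By (11), the variable $g(F(\lambda))-\lambda$ has mean zero and is uncorrelated with $\lambda$. Thus
$$\operatorname{Cov}\big(g(F(\lambda)),\lambda\big)=\operatorname{Var}\lambda>0.$$
A nonincreasing function of $\lambda$ has nonpositive covariance with $\lambda$, so the affine function $F$ is increasing. Now (11) gives
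$$g(F(0))\,(1-\pi)\le\mathbb E\big[g(F(\lambda))(1-\lambda)\big]=\mathbb E[\lambda(1-\lambda)],$$
$$g(-F(1))\,\pi\le\mathbb E\big[(1-g(F(\lambda)))\lambda\big]=\mathbb E[\lambda(1-\lambda)].$$
By (9), both $g(F(0))$ and $g(-F(1))$ are at most $\frac38$. Hence $-F(0)$ and $F(1)$ are at least $\log\frac53>\frac12$. ∎

### C.3 Near Stationary Points Are Close to the Minimum

**Lemma C.2.** *If $\|\nabla\mathcal L_{\rm CutMix}(W)\|\le d^{-2}$, then $\psi(x)=z_x^*+o(1)$ for every atom $x$.*

*Proof.* Let $z=(\psi(x))_{x\in\mathcal A}$ and $e=z-z^*$. Let $D$ be the maximum of $|e(X)|$ over all mixed inputs.

We first show that $\|e\|_\infty\le5D$. Let $x$ be a patch of $X_j$, and put $v=v_{1,1}$. The input $X_j$ is itself a mixed input. By Lemma A.1(a), so is the input obtained from it by replacing $x$ with $v$. Thus $|e_x-e_v|\le2D$ for every atom $x$. Summing over the patches of $X_j$ gives $|e(X_j)-Pe_v|\le2PD$. Hence $|e_v|\le3D$ and $|e_x|\le5D$.

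We may now assume $D>0$. Since $\nabla h(z^*)=0$, (10) gives
$$\langle\nabla h(z),e\rangle=\mathbb E\Big[\big(g(z^*(X)+e(X))-g(z^*(X))\big)\,e(X)\Big].$$
Every term in this expectation is nonnegative, because $g$ is increasing. A term with $|e(X)|=D$ is $\Omega(D\min(D,1))$, because $z^*(X)=O(1)$ and $g'$ is bounded away from zero on bounded intervals. Each triple $(i,j,\mathcal S)$ has probability $\Omega(n^{-2})$. The left side is at most $5D\sqrt{nP}\,\|\nabla h(z)\|$, so
$$\min(D,1)=O\big(n^{5/2}\|\nabla h(z)\|\big).$$

Finally, the chain rule gives
$$\nabla_{w_1}\mathcal L_{\rm CutMix}(W)=\sum_{x\in\mathcal A}\partial_xh(z)\,\phi'(\langle w_1,x\rangle)\,x.$$
By (4) and $\phi'\ge\beta$, this vector has norm at least $\beta\|\nabla h(z)\|/\sqrt2$. Since $n\le n/\beta\le\sqrt d$, we conclude that $\min(D,1)=O(n^{5/2}\beta^{-1}d^{-2})=o(1)$. ∎

### C.4 Gradient Descent Reaches a Near Stationary Point

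Write $\mathcal L=\mathcal L_{\rm CutMix}$. For a mixed input $X$, the gradient $\nabla_{w_s}f_W(X)=s\sum_p\phi'(\langle w_s,x^{(p)}\rangle)x^{(p)}$ has norm $O(\sqrt{N_{\rm d}})$ and is $O(N_{\rm d}/r)$-Lipschitz in $W$. The first two derivatives of $u\mapsto\lambda\ell(u)+(1-\lambda)\ell(-u)$ are bounded by $1$ in absolute value. So $\nabla\mathcal L$ is $L$-Lipschitz with $L=O(N_{\rm d}/r)$, and (A8) gives $\eta L\le\frac12$.

The descent lemma (Bubeck, 2015, Lemma 3.4) states that a function with an $L$-Lipschitz gradient satisfies $\mathcal L(W+U)\le\mathcal L(W)+\langle\nabla\mathcal L(W),U\rangle+\frac L2\|U\|^2$. Therefore
$$\mathcal L(W^{(t+1)})\le\mathcal L(W^{(t)})-\tfrac\eta2\|\nabla\mathcal L(W^{(t)})\|^2.$$
By (3) and Lemma A.1(c), $\psi^{(0)}(x)=o(1)$ on all atoms, so $\mathcal L(W^{(0)})\le1$. Since $\mathcal L\ge0$, there is a first time $T$ with $\|\nabla\mathcal L(W^{(T)})\|\le d^{-q}$, and $T\le2d^{2q}/\eta\le T^*$. Set $T_{\rm CutMix}=T$.

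Lemmas C.1 and C.2 now give
$$\tfrac1{2P}-o(1)\le y_x\psi^{(T)}(x)\le O(1)\qquad\text{for every atom }x.\tag{12}$$
In particular, $T\ne0$. By the Lipschitz bound and the minimality of $T$,
$$\|\nabla\mathcal L(W^{(T)})\|\ge(1-\eta L)\|\nabla\mathcal L(W^{(T-1)})\|\ge\tfrac12d^{-q}.$$
This proves the first claim of Theorem 3.3.

### C.5 Train and Test Accuracy

Summing (12) over the patches of $X_i$ gives $y_if_{W^{(T)}}(X_i)\ge\frac12-o(1)>0$.

Let $u=w_1^{(T)}-w_{-1}^{(T)}$. By (3) and (12), $|\langle u,x\rangle|=O(1/\beta)$ for every atom, so Lemma A.2 applies to $u$. With high probability, every noise patch $x$ of a test sample then satisfies
$$|\psi^{(T)}(x)|\le|\langle u,x\rangle|\le\alpha\max_s|\langle u,v_{s,1}\rangle|+o(\alpha)=O(\alpha/\beta)=o(1).$$
The feature patch of the test sample is an atom, so by (12) it contributes at least $\frac1{2P}-o(1)$ to the margin. The margin is therefore positive with probability $1-d^{-\omega(1)}$, which completes the proof of Theorem 3.3. ∎
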